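# Limits of Simplex-Type Methods with Few Interior Variables for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programs with $m$ equations over a product of second-order cones of dimension $d\ge3$ are studied, assuming bounded level sets. We determine what continuous motion through feasible points can guarantee when at most $s$ variables may be interior to their cones. Let $v_k$ be the largest optimal value obtained by deleting at most $k$ cones, and let $q=\max\{0,\lfloor (m-sd)/(d-1)\rfloor\}$. From every such point, a monotone path reaches a value at most $v_q$. If $q\ge1$, this cannot be improved to $v_{q-1}$, even approximately. The obstruction occurs on an open set of non-degenerate problems in which both the solution and the starting point are regular extreme points without interior variables. Consequently, $\lfloor (m+1)/d\rfloor$ interior variables are needed in the worst case, and Zhadan's simplex method can fail under the assumptions of its convergence theorem. The sharp deletion threshold for the existence of a feasible point with at most $s$ interior variables is also found.

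**Keywords:** Second-order cone programming · Simplex-type method · Lower bound · Colorful Carathéodory theorem

## 1 Introduction

In second-order cone programming (SOCP), each variable is a vector in a Lorentz cone [1]. It can be zero, a nonzero boundary point (a *facet* variable), or an interior point. A facet variable with a fixed direction behaves like a variable of a linear program. It is therefore attractive to pivot with facet variables only.

Simplex-type methods for cone programs were developed in [2–4]. Zhadan [5] proposed a variant that treats each cone as a single variable, and whose pivots never create an interior variable. For non-degenerate problems whose unique solution is a regular extreme point without interior variables, he stated that regular runs with a bounded level set reach the solution or converge to it.

Two lines of earlier work concern restrictions of this kind. The first starts from the bounds of Barvinok and Pataki on extreme points [2, 6, 7]. For semidefinite programs with one block, Waldspurger and Waters [8] found the rank at which spurious local minima generically disappear. Cifuentes [9] gave sufficient conditions for several blocks, including second-order cones. These results concern exact optimality.

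The second line starts from Bárány's colorful Carathéodory theorem [10]. Its matroid version, due to Kalai and Meshulam [11], yields a solution with one ray from each cone if feasibility survives the deletion of any set of about $m$ cones. See [12] for recent cone versions. Bárány and Karasev [13] save $k$ colors when every color class has only convex $k$-dimensional projections. For the boundary rays of a $d$-dimensional Lorentz cone, this is an additive saving of $d-2$.

In the present paper, the exact trade-off between interior variables and deleted cones is found for problems with bounded level sets. The number of deletions is divided by $d-1$, and each permitted interior variable accounts for $d$ equations. Let $v_k$ denote the worst optimal value after at most $k$ deletions. With at most $s$ interior variables, the following values are guaranteed, where a negative index is read as zero:

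- some feasible point has value at most $v_{\lfloor (m-1-sd)/(d-1)\rfloor}$, if this number is finite;
- from every feasible starting point, a monotone path reaches a value at most $v_{\lfloor (m-sd)/(d-1)\rfloor}$.

Neither index can be lowered when it is positive. The main example shows this for the second index within the class of problems considered in [5]. It applies to every method that moves continuously through feasible points with at most $s$ interior variables, whether monotone or not.

Section 2 contains the definitions and the guarantee that the pivots of [5] do provide. In Sect. 3, a curved update of facet variables is described and the two bounds are proved, together with a semidefinite analogue of the first. The matching examples are constructed in Sect. 4.

## 2 Statement of the Problem and Deletion Values

Let $d\ge 3$, and put
$$K=\{[t;z]\in\mathbb R\times\mathbb R^{d-1}: t\ge\|z\|\},\qquad \mathcal K=K^r,\qquad E=\{[1;\zeta]:\|\zeta\|=1\}.$$
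Every point $[t;z]\in K$ is $t$ times a convex combination of points of $E$. Consider the problem
$$\min\ \langle c,x\rangle,\qquad Ax=\sum_{i=1}^rA_ix_i=b,\qquad x=[x_1;\dots;x_r]\in\mathcal K, \tag{1}$$
where $b\in\mathbb R^m$ and $x_i=[t_i;z_i]$. Its feasible set is denoted by $\mathcal F$. The dual slacks of $u\in\mathbb R^m$ are $y_i=c_i-A_i^Tu$.

We use the terminology of [5]. Let $r_F(x)$ and $r_I(x)$ be the numbers of facet and interior variables of $x$. Zero variables are called *non-basic*. The minimal face of $\mathcal K$ containing $x$ has dimension $r_F+dr_I$. A point $x\in\mathcal F$ is extreme exactly when $A$ is injective on the linear hull of this face [2]. An extreme point is *regular* if $r_F+dr_I=m$.

Prescribing the types of all variables splits $\mathcal K$ into $3^r$ manifolds. A feasible point is *non-degenerate* if $A$ maps the tangent space of its manifold onto $\mathbb R^m$.

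We assume throughout that
$$h\in\mathcal K,\quad Ah=0,\quad \langle c,h\rangle\le0\quad\Longrightarrow\quad h=0. \tag{2}$$
For a feasible problem, this says that the level sets are bounded. By the separation theorem, (2) implies that $c-A^Tu\in\operatorname{int}\mathcal K$ for some $u$.

**Definition 1.** For $s\ge0$, let $\Sigma_s=\{x\in\mathcal K:r_I(x)\le s\}$ and $\mathcal F_s=\mathcal F\cap\Sigma_s$.

The set $\Sigma_s$ is a closed cone, in general not convex. If $x\in\mathcal F_s$, then the minimal face of $\mathcal F$ containing $x$ lies in $\mathcal F_s$. By (2), the objective attains its minimum over this face at an extreme point. Thus a segment in $\mathcal F_s$ leads from $x$ to an extreme point of $\mathcal F$ without increasing the objective. We call this step *purification*.

**Definition 2.** The $k$th *deletion value* of (1) is
$$v_k=\max_{|S|\le k}\ \min\{\langle c,x\rangle: x\in\mathcal F,\ x_i=0\text{ for } i\in S\},$$
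where the minimum over an empty set is $+\infty$.

Thus $v_0$ is the optimal value, and $v_0\le v_1\le\cdots$. For fixed $d$ and $s$, put
$$q(k)=\max\Big\{0,\Big\lfloor\frac{k-sd}{d-1}\Big\rfloor\Big\}.$$
Then
$$|S|>q(k)\quad\Longrightarrow\quad S\neq\emptyset\ \text{ and }\ |S|(d-1)+sd\ge k+1. \tag{3}$$

Recall the pivot of [5] at a regular extreme point $x\in\mathcal F_0$. The vector $u$ is found from the $m$ equations $\langle y_i,x_i\rangle=0$ for the facet variables. A non-basic index $k$ with $y_k\notin K$ is selected. The variable $x_k$ is increased along the Jordan frame vector of a negative eigenvalue of $y_k$, while the facet variables move along their own rays. The whole step lies in $\mathcal F_0$.

**Proposition 1.** *If $y_k\in K$ for all non-basic $k$ at a regular extreme point $x\in\mathcal F_0$, then $\langle c,x\rangle\le v_m$. Here $v_m$ cannot be replaced by $v_{m-1}$.*

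*Proof.* We have $\langle c,x\rangle=\langle b,u\rangle$. If $x'\in\mathcal F$ vanishes on the $m$ facet indices of $x$, then $\langle c,x'\rangle-\langle b,u\rangle=\langle y,x'\rangle\ge0$. This proves the bound.

Now let $r=m$ and $b=[1;\dots;1]$, and fix a unit vector $\zeta$. Put $\alpha_i^\pm=(t_i\pm\langle\zeta,z_i\rangle)/2$, and define
$$A_ix_i=\alpha_i^+e_i+\alpha_i^-b,\qquad \langle c_i,x_i\rangle=\alpha_i^+,$$
where $e_i$ is the $i$th unit vector. The point with all $x_i=[1;\zeta]$ is regular, has no non-basic variables, and has value $m$. Any single variable equal to $[1;-\zeta]$ gives a feasible point of value zero. Hence $v_{m-1}=0$. $\square$

In this example the slacks of the facet variables lie outside $K$, contrary to Proposition 6 of [5]. The equation $\langle y_i,x_i\rangle=0$ does not imply $y_i\in K$. It is therefore natural to let facet variables change their directions.

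## 3 Updating of Facet Variables

Adding a different ray to a facet variable makes it interior. For a large enough group of variables, this can be avoided by moving them along the boundary together.

**Proposition 2.** *Let $M=[M_1,\dots,M_r]$ have $k$ rows, and let $0\ne w\in\mathbb R^k$, $x\in\Sigma_s$ and $\theta>0$. Let $S\neq\emptyset$ satisfy $|S|(d-1)+sd\ge k$, and let $f_i\in E$ for $i\in S$. Then there is a continuous path $x(\alpha)$ in $\Sigma_s$, starting at $x$, such that*
$$Mx(\alpha)=Mx+\mu_0(\alpha)w+\sum_{i\in S}\mu_i(\alpha)M_if_i. \tag{4}$$
*All coefficients are nonnegative. Their sum is at most $\theta$ along the path and equals $\theta$ at its end.*

*Proof.* Suppose first that $r_I(x)<s$, or that some $x_i$ with $i\in S$ is interior or is a multiple of $f_i$, possibly zero. Then for a suitable $i\in S$ we can add $\alpha f_i$ to $x_i$, $0\le\alpha\le\theta$, without leaving $\Sigma_s$.

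In the remaining case, the set $I$ of interior indices has $s$ elements and is disjoint from $S$. Let
$$Q([t;z],[t';z'])=tt'-\langle z,z'\rangle.$$
For $i\in S$, the boundary vectors $x_i$ and $f_i$ are not parallel, so $Q(x_i,f_i)>0$. Their $Q$-orthogonal complement $W_i$ has dimension $d-2$, and $Q$ is negative definite on it.

Consider the vectors $h$ with
$$h_i=\beta_ix_i+\nu_i,\quad \beta_i\in\mathbb R,\ \nu_i\in W_i\quad(i\in S),\qquad h_j\in\mathbb R^d\quad(j\in I),$$
and with all other components zero. They form a space of dimension $|S|(d-1)+sd\ge k$. Hence some $h\ne0$ in this space satisfies $Mh=\kappa_0w$ with $\kappa_0\in\mathbb R$. Choose the sign of $h$ so that either $\kappa_0>0$, or $\kappa_0=0$ and $h\notin\mathcal K$.

Put $\mu_0(\alpha)=\alpha\kappa_0$ and, for $i\in S$,
$$\mu_i(\alpha)=\frac{\alpha^2\kappa_i}{1+\alpha\beta_i},\qquad \kappa_i=-\frac{Q(\nu_i,\nu_i)}{2Q(x_i,f_i)}\ge0. \tag{5}$$
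Define $x_i(\alpha)=x_i+\alpha h_i+\mu_i(\alpha)f_i$ for $i\in S$, and $x_j(\alpha)=x_j+\alpha h_j$ otherwise. Then (4) holds.

Let $[0,\alpha_*)$ be the maximal interval on which all $1+\alpha\beta_i$ are positive and all $x_j(\alpha)$, $j\in I$, are interior. On this interval, $Q(x_i(\alpha),x_i(\alpha))=0$ and $Q(x_i(\alpha),f_i)>0$ for $i\in S$. So $x_i(\alpha)$ lies on the boundary of $K$, and $x(\alpha)\in\Sigma_s$.

If the sum of the coefficients reaches $\theta$, we stop at the first such moment. Otherwise it is bounded on $[0,\alpha_*)$. If $\alpha_*$ were infinite, we would have $\beta_i\ge0$ for $i\in S$ and $h_j\in K$ for $j\in I$. Boundedness would give $\kappa_0=0$ and all $\nu_i=0$. Then $h\in\mathcal K$, contrary to the choice of sign.

Thus $\alpha_*$ is finite. Whenever $1+\alpha_*\beta_i=0$, boundedness forces $\nu_i=0$. Hence the path extends continuously to $\alpha_*$. At that point either some variable with index in $S$ is zero, or fewer than $s$ variables are interior. The first case completes the path. $\square$

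The next proof combines Proposition 2 with the nearest-point argument of [10], in the iterative form of Bárány and Onn [14].

**Theorem 1.** *Let (2) hold, and let $v_{q(m-1)}<\infty$. Then $\mathcal F_s$ contains an extreme point of $\mathcal F$ with value at most $v_{q(m-1)}$.*

*Proof.* Write $q=q(m-1)$. If $b=0$, take $x=0$. Let $b\ne0$. Replacing $c$ by $c-A^Tu$ shifts all feasible values equally, so we may assume $c\in\operatorname{int}\mathcal K$. Fix $\gamma>v_q>0$ and put $M=A-bc^T/\gamma$.

If $x\in\mathcal F$ and $\langle c,x\rangle<\gamma$, then $Mx$ is a positive multiple of $b$. Hence for every $S$ with $|S|\le q$ there is $x^S\in\mathcal K$ that vanishes on $S$ and satisfies $Mx^S=b$. Let $R$ bound $\sum_it_i^S$ for all these points, and let $D=\max\{\|M_if\|:1\le i\le r,\ f\in E\}$.

Starting from $x=0$, repeat the following step. Replace $x\in\Sigma_s$ by a nonnegative multiple that minimizes $\|b-Mx\|$, and put $u=b-Mx$. Then $\langle u,Mx\rangle=0$, so $\langle u,b\rangle=\|u\|^2$. If $u=0$, stop. Otherwise let $f_i$ maximize $\langle u,M_if\rangle$ over $E$, and put
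$$S=\{i:\langle u,M_if_i\rangle\ge\|u\|^2/R\}.$$
We have $|S|>q$, since otherwise
$$\|u\|^2=\langle u,Mx^S\rangle\le\sum_{i\notin S}t_i^S\langle u,M_if_i\rangle<\|u\|^2 .$$

By (3), Proposition 2 applies with $k=m$, $w=Du/\|u\|$ and $\theta=\|u\|^2/(RD^2)$. The vectors $w$ and $M_if_i$, $i\in S$, have norm at most $D$ and scalar product at least $\|u\|^2/R$ with $u$. Therefore the residual $u'$ at the end of the path satisfies
$$\|u'\|^2\le\|u\|^2-\frac{\|u\|^4}{R^2D^2}.$$
So $\|u\|^{-2}$ grows by at least $(RD)^{-2}$ at each step. After $l$ steps, $\|u\|\le RD/\sqrt l$.

The point $\hat x=x/(1+\langle c,x\rangle/\gamma)$ lies in $\Sigma_s$ and satisfies $\langle c,\hat x\rangle<\gamma$ and $\|A\hat x-b\|\le\|u\|$. These points are bounded because $c\in\operatorname{int}\mathcal K$. Passing to a limit gives a point of $\mathcal F_s$ with value at most $\gamma$. It remains to let $\gamma$ decrease to $v_q$, pass to a limit again, and purify. $\square$

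Reaching a good point from a prescribed start costs one more equation.

**Theorem 2.** *Let (2) hold. Every $x\in\mathcal F_s$ is joined to an extreme point of value at most $v_{q(m)}$ by a continuous path in $\mathcal F_s$ along which the objective does not increase.*

*Proof.* Write $q=q(m)$ and $X_\omega=\{x'\in\mathcal F_s:\langle c,x'\rangle\le\omega\}$. We use the following theorem [15, Chap. 4]: given a continuous semialgebraic function on a compact semialgebraic set, the set has a finite triangulation in which the function is affine on every simplex. Apply it to the objective on $X_{\langle c,x\rangle}$.

Move from $x$ to a lowest vertex of its simplex. Then move to a lowest vertex $\hat x$ that is reachable along non-increasing edges. Let $\omega=\langle c,\hat x\rangle$, and let $C$ be the connected component of $X_\omega$ containing $\hat x$.

In the triangulation, each simplex meets $X_\omega$ in a convex set, which contains a vertex if it is nonempty. So the vertices of $C$ are joined by edge paths in $C$. A point of $C$ with value below $\omega$ would give a vertex of $C$ with value below $\omega$. The first such vertex on an edge path from $\hat x$ would be reachable along non-increasing edges. Hence the objective equals $\omega$ on $C$.

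By purification, it suffices to prove $\omega\le v_q$. Suppose that $\omega>v_q$. Since $X_\omega$ has finitely many components, there is a bounded open set $U\supset C$ with $\overline U\cap X_\omega=C$. For $\omega'\in(v_q,\omega)$, put
$$\psi(x')=\|Ax'-b\|^2+(\langle c,x'\rangle-\omega')_+^2 .$$
On the compact set $\Sigma_s\cap\partial U$, this function has a positive lower bound independent of $\omega'$. Choose $\omega'$ so that $\psi(\hat x)=(\omega-\omega')^2$ is below this bound. A minimizer $\tilde x$ of $\psi$ on $\Sigma_s\cap\overline U$ then lies in $U$. Also $\psi(\tilde x)>0$, since $C$ has no point of value at most $\omega'$.

Let $M=[A;c^T]$ and $u=[\,b-A\tilde x;\,-(\langle c,\tilde x\rangle-\omega')_+\,]$. For all $x'$,
$$\psi(x')\le\|u-M(x'-\tilde x)\|^2, \tag{6}$$
with equality at $x'=\tilde x$. Applying (6) to multiples of $\tilde x$ close to $\tilde x$ gives $\langle u,M\tilde x\rangle=0$. Consequently, every $x'\in\mathcal F$ of value at most $\omega'$ satisfies
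$$\langle u,Mx'\rangle=\langle u,M(x'-\tilde x)\rangle\ge\|u\|^2>0 .$$

Let $S$ consist of the indices $i$ for which $\langle u,M_if_i\rangle>0$ for some $f_i\in E$. No such point $x'$ can vanish on $S$. Since $\omega'>v_q$, we get $|S|>q$.

Apply Proposition 2 at $\tilde x$ with $k=m+1$, $w=u$ and a small $\theta$. By (6), we have $\psi\le\psi(\tilde x)$ along the path, with strict inequality at its end. The path cannot meet $\partial U$, so it ends in $\Sigma_s\cap U$. This contradicts the choice of $\tilde x$. $\square$

The same update works for semidefinite blocks. For $r=1$, the following statement contains the Barvinok–Pataki bound [6, 7].

**Proposition 3.** *Consider $m\ge1$ linear equations in real positive semidefinite matrices $X_1,\dots,X_r$. Let $p_i\ge1$ be integers, and give block $i$ the weight $p_i(p_i+3)/2$. Suppose that for every set $S$ of total weight less than $m$ there is a solution vanishing on $S$. Then there is a solution with $\operatorname{rank}X_i\le p_i$ for all $i$. The bound "less than $m$" cannot be replaced by "less than $m-1$".*

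*Proof.* Repeat the proof of Theorem 1 with the objective $\sum_i\operatorname{tr}X_i$ and with $t_i=\operatorname{tr}X_i$. Replace $E$ by the matrices $\varphi\varphi^T$ with $\|\varphi\|=1$, and $\Sigma_s$ by the closed cone given by the rank bounds. The set $S$ in that proof now has weight at least $m$. So we only need Proposition 2 for sets $S$ of weight at least $k$, with $f_i=\varphi_i\varphi_i^T$.

If some $i\in S$ has $\operatorname{rank}X_i<p_i$ or $\varphi_i\in\operatorname{range}X_i$, add $\alpha f_i$ to $X_i$. Otherwise write $X_i=V_iV_i^T$, where $V_i$ has $p_i$ columns, and use
$$h_i=V_iB_iV_i^T+V_i\nu_i\varphi_i^T+\varphi_i\nu_i^TV_i^T,\qquad \mu_i(\alpha)=\alpha^2\nu_i^T(I+\alpha B_i)^{-1}\nu_i,$$
with $B_i$ symmetric and $\nu_i\in\mathbb R^{p_i}$. These $h_i$ form a space of dimension $p_i(p_i+3)/2$. By the Schur complement formula, $X_i+\alpha h_i+\mu_i(\alpha)f_i$ is positive semidefinite of rank $p_i$ while $I+\alpha B_i\succ0$.

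In an eigenbasis of $B_i$, the function $\mu_i$ is a sum of terms of the form (5). As before, either the sum of the coefficients reaches $\theta$, or the path extends to a finite $\alpha_*$ at which some rank drops below $p_i$. In the latter event the first case finishes the path.

For sharpness, take $X_i$ of order $p_i+1$, require each $X_i$ to be a multiple of the identity, and require $\sum_i\operatorname{tr}X_i=1$. The total weight is $m-1$. Every proper subset of the blocks can be deleted, but every nonzero block has rank $p_i+1$. $\square$

## 4 Special Family of SOCP Problems

Fix $d\ge3$, $s\ge0$ and $q\ge1$. Put $a=q+s$, and let
$$m\ge m_0=q(d-1)+sd=a(d-1)+s.$$
The *main variables* are $x_i^+\in K$ for $1\le i\le a$ and $x_i^-\in K$ for $1\le i<a$. We set $x_a^-=0$ and write
$$[g_i;z_i]=x_i^+-x_i^- .$$
If neither $x_i^+$ nor $x_i^-$ is interior, the triangle inequality gives
$$|g_i|\le\|z_i\|. \tag{7}$$

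Let $\xi_i=N^i$, where $N>1$ will be large. Define $Mx\in\mathbb R^m$ and $\ell(x)\in\mathbb R$ by
$$Mx=\Big[z_1;\dots;z_a;\ \sum_ig_i;\ \sum_i\xi_ig_i;\dots;\sum_i\xi_i^{s-1}g_i;\ 0;\dots;0\Big],\qquad \ell(x)=\sum_i\xi_i^sg_i .$$
We call the $s$ rows containing the $g_i$ the *moment rows*.

For $I\subset\{1,\dots,a\}$, let $p_I(\xi)=\prod_{j\in I}(\xi-\xi_j)$. For a set $J$ of $s+1$ indices, put $g_i^J=1/p_{J\setminus\{i\}}(\xi_i)$ if $i\in J$, and $g^J_i=0$ otherwise. By Lagrange interpolation,
$$\sum_ig_i^Jp(\xi_i)=\text{the coefficient of }\xi^s\text{ in }p,\qquad \deg p\le s. \tag{8}$$
Let $H=\{q,\dots,a\}$ and $\rho_i=|g_i^H|$. Since $H$ consists of the $s+1$ largest indices, $0\le g_a^J\le\rho_a$ for every $J$.

Two kinds of points will be used. The point $x^J$ has the variables $x_i^\pm=[\max\{\pm g_i^J,0\};0]$. By (8),
$$Mx^J=0,\qquad\ell(x^J)=1. \tag{9}$$
Deleting at most $q-1$ variables leaves at least $s+1$ indices untouched. Hence some $x^J$ vanishes on all the deleted variables.

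For a unit vector $\zeta$, the point $x(\zeta)\in\Sigma_0$ has the variables $x_i^{\sigma_i}=\rho_i[1;\sigma_i\zeta]$ for $i\in H$, where $\sigma_i$ is the sign of $g_i^H$. Its other variables are zero. At this point $g_i=g_i^H$ and $z_i=\rho_i\zeta$. So the moment rows vanish, and
$$\ell(x(\zeta))=1,\qquad Mx(-\zeta)=-Mx(\zeta).$$
Fix a unit vector $\zeta_0$ and put $b=Mx(\zeta_0)\ne0$.

**Proposition 4.** *Let $\eta>0$. If $N$ is large enough, there is $L>0$ such that, for all $x\in\Sigma_s$ and $\tau\ge0$,*
$$\max_i|g_i|\le L\|Mx\|,\qquad \ell(x)\le(1+\eta/2)\,\tau+L\|Mx-\tau b\|. \tag{10}$$

*Proof.* Choose a set $I$ of $s$ indices containing every $i$ for which $x_i^+$ or $x_i^-$ is interior. There are finitely many such sets, so it suffices to treat each one separately.

Inequality (7) holds for $i\notin I$. The $g_i$ with $i\in I$ are determined by the other $g_i$ and the moment rows through a nonsingular Vandermonde system. This gives the first inequality.

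The difference $\ell(x)-\sum_{i\notin I}p_I(\xi_i)g_i$ is a linear combination of the moment rows of $Mx$. These coincide with the moment rows of $Mx-\tau b$. For $i\notin I$, we also have $|g_i|\le\|z_i\|\le\tau\rho_i+\|Mx-\tau b\|$. Therefore, for a suitable $L$ depending on $N$,
$$\ell(x)\le\tau\sum_{i\in H}|\pi_i|+L\|Mx-\tau b\|,\qquad \pi_i=\frac{p_I(\xi_i)}{p_{H\setminus\{i\}}(\xi_i)} .$$
By (8), $\sum_{i\in H}\pi_i=1$. It remains to show that the negative $\pi_i$ tend to zero as $N\to\infty$.

If $i\in I$, then $\pi_i=0$. Let $i\in H\setminus I$. If $I$ contains all $j>i$, then the numerator and the denominator each have $a-i$ negative factors, so $\pi_i>0$. Otherwise their degrees as polynomials in $N$ satisfy
$$si+\sum_{j\in I,\ j>i}(j-i)\ <\ si+\sum_{j=i+1}^a(j-i),$$
and $\pi_i\to0$. $\square$

We first show that Theorem 1 is sharp. For $s=0$, one deletion fewer also changes guaranteed existence into an NP-hard question.

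**Theorem 3.** *Let $q\ge1$ and $m\ge q(d-1)+sd+1$. There is a problem satisfying (2) with $v_{q-1}<\infty$ and $\mathcal F_s=\emptyset$. Moreover, when $q$ and $d$ are part of the input, deciding whether $\mathcal F_0\neq\emptyset$ is NP-hard for problems with $m=q(d-1)+1$ and $v_{q-1}<\infty$.*

*Proof.* In both parts, take the sum of the leading components of all variables as the objective. Then (2) holds.

For the first part, form $M$ with $m-1$ rows and impose $Mx=0$, $\ell(x)=1$. By (9), $v_{q-1}<\infty$. By (10), every $x\in\Sigma_s$ with $Mx=0$ has $\ell(x)=0$. So $\mathcal F_s=\emptyset$.

For the second part, we use the standard expression of the maximum cut as a matrix norm. Take a graph with $q$ vertices and $d-1$ edges. Let $n_1,\dots,n_q\in\mathbb R^{d-1}$ be the rows of its oriented incidence matrix. Given $k\ge1$, choose a rational $\beta>0$ with $4(k-1)<\beta^2<4k$. For variables $[t_i;z_i]\in K$, $0\le i\le q$, impose
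$$z_i=\langle n_i,z_0\rangle e_1\quad(1\le i\le q),\qquad \sum_{i=1}^qt_i-\beta t_0=1 .$$
Setting one variable with $i\ge1$ equal to $[1;0]$ and the others to zero gives a solution. Hence $v_{q-1}<\infty$.

The set $\mathcal F_0$ is nonempty exactly when $\sum_i|\langle n_i,z_0\rangle|>\beta\|z_0\|$ for some $z_0$. This holds exactly when $\|\sum_i\sigma_in_i\|>\beta$ for some signs $\sigma_i$. The square of this norm is four times the size of the cut defined by the signs. Thus $\mathcal F_0\ne\emptyset$ exactly when the graph has a cut with at least $k$ edges, which is NP-hard to decide [16]. $\square$

The main example shows that Theorem 2 is sharp, even in the partial case of SOCP considered in [5].

**Theorem 4.** *Let $d\ge3$, $s\ge0$, $q\ge1$, $m\ge q(d-1)+sd$ and $0<\varepsilon<1$. For a suitable $r$, there is a nonempty open set of data $(A,b,c)$ with the following properties.*

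1. *The matrix $A$ has rank $m$, condition (2) holds, and all feasible points are non-degenerate. The solution is unique and is a regular extreme point in $\mathcal F_0$.*
2. *The deletion values satisfy $-\varepsilon<v_0\le v_{q-1}<\varepsilon$.*
3. *There is a regular extreme point $\hat x\in\mathcal F_0$ such that $\langle c,x\rangle>1$ on the whole connected component of $\mathcal F_s$ containing $\hat x$.*

*Proof.* Put $\eta=\varepsilon/2$ and $\gamma=1+\eta$, and take $N$ and $L$ from Proposition 4. We construct one problem and then perturb it.

*Step 1: auxiliary variables.* An *auxiliary variable with column $w$*, where $\|w\|=1$, is a variable $[t;z]\in K$ that contributes $tw$ to $Mx$ and nothing to $\ell(x)$. Let $T(x)$ and $T'(x)$ be the sums of the leading components of the main and the auxiliary variables, respectively.

Whatever auxiliary variables are added, applying (10) to the main part of $x$ gives the following. If $x\in\Sigma_s$, $Mx=\tau b$ and $\tau\ge0$, then
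$$\ell(x)\le(1+\eta/2)\tau+LT'(x),\qquad\text{and}\qquad g_a\le LT'(x)\ \text{ if }\tau=0. \tag{11}$$

Choose $\delta>0$ with $3\delta T(x^J)<\eta/2$ for all $J$. Note that $T(x(\zeta))=T(x^H)$. Put
$$\Lambda=L(1+2\eta/\rho_a)+3\delta,\qquad \lambda(x)=\ell(x)-3\delta T(x)-\Lambda T'(x).$$
Then $\lambda>1-\eta/2$ at all the points $x^J$ and $x(\zeta)$. Add $q$ auxiliary variables for each of the $2m$ columns $\pm e_1,\dots,\pm e_m$.

*Step 2: the data and the solution.* Take a unit vector $\zeta_1\neq\zeta_0$ close to $\zeta_0$, with $\langle\zeta_0,\zeta_1\rangle>1/2$. This is possible because $d\ge3$. Consider the images under $M$ of the $s+1$ nonzero variables of $x(-\zeta_1)$. Their $z$-parts are nonzero multiples of $\zeta_1$ in distinct positions. So these images are linearly independent, and their span contains neither $b$ nor
$$\Delta=-b-Mx(-\zeta_1).$$
Also $\Delta\to0$ as $\zeta_1\to\zeta_0$.

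Since $m>s+1$, we can write $\Delta=\sum_{j=1}^{m-s-1}\theta_jw_j$, where $\theta_j>0$, $\sum_j\theta_j\le2\|\Delta\|$, and the unit vectors $w_j$ complete these images to a basis. To do so, split $\Delta$ into equal parts and perturb them slightly while keeping their sum.

Add auxiliary variables with the columns $w_j$. Let $x'$ be the point $x(-\zeta_1)$ with these new variables set to $\theta_j[1;\zeta_0]$. Then $x'\in\Sigma_0$ has $m$ nonzero variables, their images under $M$ form a basis, and $Mx'=-b$. We take $\zeta_1$ so close to $\zeta_0$ that $\lambda(x')>0$.

To a nonzero variable $t[1;\zeta]$ of $x'$, assign the vector $[1;-\zeta]$. To a zero variable, assign $[1;0]$. Multiply the vector assigned to $x_a^+$ by $\eta/\rho_a$, and all the others by $\delta$. These vectors form $c$. We have $\langle c,x'\rangle=0$ and
$$0\le\langle c,x\rangle\le2\eta g_a/\rho_a+2\delta\,(T(x)+T'(x)),\qquad x\in\mathcal K. \tag{12}$$
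Finally, define $A$ by
$$Ax=(\langle c,x\rangle+\lambda(x))\,b-\gamma Mx. \tag{13}$$

Since $Ax'=(\lambda(x')+\gamma)b$, a positive multiple $x^*$ of $x'$ is feasible. It has value zero and is therefore optimal. Suppose that $h$ lies in the linear hull of the minimal face of $\mathcal K$ containing $x'$, and that $Ah=0$. By (13), $Mh$ is a multiple of $b$. Hence $h$ is a multiple of $x'$, and so $h=0$. Thus $x^*$ is a regular extreme point.

*Step 3: the set $\mathcal F_s$ splits.* Define the linear function $\tau(x)=\langle b,Mx\rangle/\|b\|^2$. Let $x\in\Sigma_s$, $\mu\ge0$, $(x,\mu)\ne0$ and $Ax=\mu b$. We claim that
$$\text{either}\quad \tau(x)<0,\qquad\text{or}\quad \tau(x)>0\ \text{ and }\ \langle c,x\rangle>\mu. \tag{14}$$
By (13), $Mx=\tau b$ with $\tau=\tau(x)$, and $\gamma\tau=\langle c,x\rangle+\lambda(x)-\mu$. If $\tau=0$, then (11), (12) and the choice of $\Lambda$ give
$$0\le\mu=\langle c,x\rangle+\lambda(x)\le-\delta\,(T(x)+T'(x)).$$
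This forces $(x,\mu)=0$, which is excluded. If $\tau>0$, then (11) gives
$$\langle c,x\rangle-\mu=\gamma\tau-\lambda(x)\ge\eta\tau/2>0 .$$
This proves (14).

Keep the function $\tau$ fixed while the data vary. Condition (14) is open and homogeneous, and the pairs $(x,\mu)\in\Sigma_s\times\mathbb R_+$ of norm one form a compact set. Hence the claim remains true for all nearby data. Taking $\mu=1$, we see that $\tau$ has constant sign on each component of $\mathcal F_s$. The objective exceeds $1$ on every component where this sign is positive.

*Step 4: the starting point and the deletion values.* For the unperturbed data,
$$\langle c,x(\zeta_0)\rangle\ge\eta\,(1+\langle\zeta_0,\zeta_1\rangle)>3\eta/2.$$
Hence $\langle c,x(\zeta_0)\rangle+\lambda(x(\zeta_0))>\gamma$. By (13), a positive multiple of $x(\zeta_0)$ is feasible, and $\tau>0$ there.

Next, $\langle c,x^J\rangle\le\eta+\delta T(x^J)<7\eta/6$. By (9) and (13), a positive multiple of $x^J$ is feasible, with value at most
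$$\frac{7\eta/6}{1-\eta/2}<2\eta=\varepsilon.$$

These points survive perturbation. Let $x$ be one of them, and delete at most $q-1$ variables on which it vanishes. Let $G$ be the cone generated by the individual nonzero variables of $x$ and by the ray through $[1;\zeta_0]$ in each remaining auxiliary variable with a column $\pm e_k$. At least one copy of each such column remains.

The cone $A(G)$ contains $b$ and all the vectors $(\delta-\Lambda)b\mp\gamma e_k$. Since $\Lambda>\delta$, it contains all $\pm e_k$. Fix $2m$ elements of $G$ with these images. For nearby data, the convex hull of their images contains a fixed ball around the origin. So the small residual of $x$ can be removed by adding a small element of $G$.

Applied to the multiples of the points $x^J$, this gives $v_{q-1}<\varepsilon$ for all nearby data.

Applied to the multiple of $x(\zeta_0)$, it gives a feasible point of $G\subset\Sigma_0$ with $\tau>0$. Purification keeps every variable on its ray. It therefore leads to an extreme point $\hat x\in G$ in the same component of $\mathcal F_s$. This point uses rays from a fixed finite list. It is regular unless $b$ lies in the span of the images of $m-1$ of these rays. The exceptional data form a semialgebraic set of measure zero.

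*Step 5: stability of the solution.* Write $y_i=c_i-A_i^Tu=[y_i^0;\bar y_i]$. For the $m$ facet indices of $x^*$, consider the equations $y_i^0=\|\bar y_i\|$. They hold at $u=0$ for the unperturbed data. Their gradients in $u$ are $-A_if_i$, where $f_i=[1;-\bar y_i/\|\bar y_i\|]$.

At $u=0$, the vector $f_i$ is proportional to $x_i^*$, so these gradients form a basis. By the implicit function theorem, the equations have a solution $u$ depending continuously on the data. For nearby data, $b$ remains a positive combination of the basis $A_if_i$, and all other slacks remain interior to $K$.

By complementarity, this combination defines the unique solution of (1). It is a regular extreme point in $\mathcal F_0$, and its value is close to zero. In particular, $A$ has rank $m$, and uniqueness implies (2).

Finally, fix $A$. By Sard's theorem, almost every $b$ is a regular value of the restriction of $A$ to each of the $3^r$ manifolds forming $\mathcal K$. Thus the data admitting a degenerate feasible point also form a semialgebraic set of measure zero. Such sets are nowhere dense. Removing the closures of the two exceptional sets from a small neighborhood of our data leaves the required open set. $\square$

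**Corollary 1.** *Let $d\ge3$. Consider the problems with $m$ equations that have property 1 of Theorem 4. The least $s$ such that, in every one of them, every regular extreme point of $\mathcal F_0$ is joined to the solution by a path in $\mathcal F_s$ equals $\lfloor (m+1)/d\rfloor$. For this $s$ the path can be taken monotone.*

*Proof.* We have $q(m)=0$ exactly when $s\ge\lfloor (m+1)/d\rfloor$. In that case apply Theorem 2. Otherwise apply Theorem 4 with $q=1$. $\square$

**Corollary 2.** *For almost all data in the open set of Theorem 4, every run of the method of [5] from $\hat x$ consists of regular extreme points with values greater than $1$. It neither reaches the solution nor converges to it.*

*Proof.* The pivots stay in $\mathcal F_0\subset\mathcal F_s$, so all values exceed $1$, whereas $v_0<\varepsilon<1$.

Fix $A$, $c$, and a convention for choosing a Jordan frame when it is not unique. The slacks depend only on $A$, $c$ and the rays in the current basis. So the rays that can occur in any run belong to a countable set independent of $b$. Almost every $b$ avoids the spans of all sets of $m-1$ images of these rays. For such $b$, all iterates are regular. $\square$

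These problems and runs satisfy the assumptions of [5, Sect. 4]. Hence the convergence statement formed by Proposition 11 and Theorem 2 of [5] does not hold. By Theorem 4, it cannot be restored by another pivot rule or by continuous rotation of the facet variables.

## 5 Conclusion

For SOCP problems with bounded level sets and cones of dimension $d\ge3$, we found the exact worst-case guarantee, in terms of deletion values, for continuous feasible motion with at most $s$ interior variables. When pivots along fixed rays stop at a regular point, they guarantee $v_m$. Rotation of the facet variables improves this to $v_{\lfloor m/(d-1)\rfloor}$. Each permitted interior variable removes $d$ from the numerator, and no further improvement is possible.

Theorem 2 gives no bound on the work needed to follow its path. Finding an efficient pivoting method with this guarantee remains open.
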